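# Unbiased Multi-Label Learning from Crowds without Transition Matrices, at the Rate of a Learner That Knows Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased risk estimators for Crowdsourced Multi-Label Learning (CMLL) rely on transition matrices, which are assumed to be the same for all instances and are estimated from anchor points. We show that the matrices are unnecessary once the learner can choose how many annotators see each item. We construct a risk estimator that is **exactly unbiased** for every bounded multi-label loss under unknown instance-dependent noise, provided that the crowd is better than chance on each label. With $K$ labels, pseudo-dimension $d$ and $B$ annotations, minimizing a truncated version gives excess risk of order

$$\mathbb E\min\Big\{1,\ \frac1\gamma\sqrt{\frac{d\log(eK)}{B}}\Big\},$$

where $\gamma$ is the crowd's margin over chance on a random item. The algorithm knows nothing about $\gamma$. Yet for **every** distribution of margins in $[0,0.9]$, this rate is minimax optimal up to a universal constant, even among adaptive learners that are **told the transition matrices of every item**. The lower bound holds for Example-F1, the Jaccard index and subset accuracy. We also determine the sharp dependence on label rarity, remove the factor $\log(eK)$ for decomposable losses, and show that assigning annotators in advance can be polynomially more expensive.

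## 1. Introduction

Multi-label data are costly to annotate, so their labels are often collected from crowds. Xia et al. (2024) distinguished two uses of such labels. Crowdsourced Multi-Label Inference (CMLI) recovers the true labels of the annotated items, whereas CMLL trains a predictor for new items. For CMLL they derived an unbiased risk estimator from one transition matrix per annotator and label. To limit estimation error, they then aggregated the annotators, leaving one matrix per label.

The remaining matrices carry strong assumptions. They must not vary between instances, although some items are plainly harder than others. They are estimated from anchor points, while the generalization bound treats them as known. The analysis also covers only losses that decompose over labels, and so excludes the Example-F1 score used for evaluation. This raises a basic question: *Can one learn from a crowd without bias and without any transition matrix, and how many extra annotations does it take?*

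We show that one can, and that the minimax price is a constant factor. Our method, **STAIR** (**S**equential **T**elescoping of **A**nnotations with **I**nverse-probability **R**eweighting), takes majority votes of growing size and stops at a random time that depends on how divided the annotators are. On an item of margin $\gamma$, it uses $O(\log(eK)/\gamma)$ annotators on average and returns an unbiased loss with second moment $O(1/\gamma)$.

The key is that cost and second moment both scale as $1/\gamma$. This is the allocation that a learner would choose if it knew every margin, and STAIR reaches it on all items at once. We turn this property into a generalization error bound under a hard annotation budget. We then prove a matching lower bound for learners that know all the matrices. Together, the two bounds determine the minimax rate jointly in the budget, the model complexity, the number and rarity of the labels, and the whole distribution of item difficulty.

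## 2. Related Work

### 2.1. Multi-Label Learning with Noisy Labels

Loss correction with known noise rates was developed by Natarajan et al. (2013) and Patrini et al. (2017). Xie & Huang (2023) treat multiple labels, and Li et al. (2022) estimate the matrices from label correlations. These works and Xia et al. (2024) assume instance-independent noise. We remove that assumption, and in exchange we require the ability to request further annotations.

### 2.2. Crowdsourcing

In the model of Dawid & Skene (1979), agreement between annotators can identify instance-independent matrices (Ibrahim et al., 2019; Hanada & Futami, 2026). Khetan et al. (2018) and Cheng et al. (2022) study the value of repeated labels. Awasthi et al. (2017) relabel adaptively to obtain constant overhead per example when the true labeling belongs to the hypothesis class. Our setting is agnostic, and margins may be arbitrarily close to zero.

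### 2.3. Debiasing and Adaptive Sampling

The closest results concern a single number, the fraction of coins in a population whose bias exceeds a threshold.

- Lee & Valiant (2021) prove that $\Theta(\rho/(\Delta^2\varepsilon^2))$ flips are necessary and sufficient at constant confidence. Here $\rho$ is the fraction and $\Delta$ is a *known* gap shared by all coins.
- Giles & Haji-Ali (2019), building on Broadie et al. (2011), obtain cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ when the gap has a bounded density near zero.
- Lin et al. (2026) find the minimax rate under a power-law margin condition when all coins are flipped equally often.

We use several existing ideas. Randomized telescoping is due to McLeish (2011) and Rhee & Glynn (2015). Letting the sample size depend on an estimated gap follows Broadie et al. and Giles & Haji-Ali. Abandoning negative items early, and splitting the information in an adaptive transcript by item, follow Lee & Valiant. Logarithmic repetition costs are familiar from noisy computation (Feige et al., 1994).

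Our contribution is a single stopping rule that is optimal for all margin distributions simultaneously, a proof that knowing the matrices does not improve its minimax rate, and the sharp extension to learning with non-decomposable multi-label losses.

## 3. Problem Setting

Throughout, $C$ and $c$ denote positive universal constants, logarithms are natural, and $\kappa=\log(eK)$.

### 3.1. Multi-Label Learning

Let $\mathcal Y=\{0,1\}^K$, with empty label vector $\mathbf 0$ and unit vectors $e_1,\dots,e_K$. A loss $\mathcal L$ takes values in $[0,1]$ and need not decompose. The risk of a predictor is $R(f)=\mathbb E\,\mathcal L(f(x),y)$, and its excess risk over a class $\mathcal F$ is $R(f)-\inf_{\mathcal F}R$.

We take $\mathcal F$ countable to avoid measurability issues. The integer $d\ge1$ bounds the pseudo-dimension of $\{(x,y)\mapsto\mathcal L(f(x),y):f\in\mathcal F\}$.

### 3.2. Crowdsourced Multi-Label Learning

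The learner may draw any number of independent items and see their features. It may then request annotations of any item, adaptively, up to a total of $B$. One annotation covers all $K$ labels.

**Data Generation Process.** An item consists of a feature $x$, a hidden label vector $y$, and a hidden distribution of *votes* on $[-1,1]^K$ with mean $\theta$. Each request returns an independent vote from this distribution. Ordinarily a vote is $2\tilde y-\mathbf 1$, where $\tilde y\in\mathcal Y$ is the answer of a newly drawn annotator. The *margin* of the item is

$$\gamma=\min_k\,(2y_k-1)\theta_k .$$

We assume only that $\gamma\ge0$, so that $\gamma=\min_k|\theta_k|$. For ordinary votes, a random annotator then errs on each label with probability at most $(1-\gamma)/2$. The transition matrices may be asymmetric and may vary arbitrarily between items. The errors within one annotation may be arbitrarily dependent.

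**Difficulty and Rarity.** For a probability measure $\nu$ on $[0,1]$ and $\rho\in(0,1]$, let $\mathcal P(\nu,\rho)$ contain the item distributions that satisfy, for all $t$,

$$P(\gamma\le t)\le\nu([0,t]),\qquad P(\gamma\le t,\ y\ne\mathbf 0)\le\rho\,\nu([0,t]).$$

Every item distribution belongs to $\mathcal P(\nu,1)$ with $\nu$ the law of its own margin. A smaller $\rho$ expresses that positives are rare. Define

$$\Phi_\nu(\lambda)=\int\min\{1,\lambda/\gamma\}\,d\nu(\gamma),$$

where the integrand equals $1$ at $\gamma=0$. Note that $\Phi_\nu(\lambda)\ge\min\{1,\lambda\}$, and that $\Phi_\nu(t\lambda)\ge t\,\Phi_\nu(\lambda)$ for $0<t\le1$.

## 4. The Proposed Method

### 4.1. Unbiased Risk Estimator

Fix $\rho\in(0,1]$ and a last level $J\in\{0,1,\dots,\infty\}$. The choice $\rho=1$, $J=\infty$ requires no prior knowledge. Put $m=\lceil8\kappa\rceil$ and $s=\lceil\log(1/\rho)\rceil$. A *batch* at level $j$ consists of $m4^j$ new votes.

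**Algorithm 1: STAIR on one item.** Draw $U$ uniformly from $(0,1)$. Set $W_0=1$ and $\hat y_{-1}=\mathbf 0$. For $j=0,1,\dots$, while $j\le J$ and $UW_j\le1$, execute the following round.

1. *Vote.* Draw a batch. Set $z_k=1$ if its mean in coordinate $k$ is positive, and $z_k=0$ otherwise.
2. *Screen.* If $z\ne\mathbf 0$, let $k$ be its first positive coordinate and draw up to $s$ more batches. After each one, average coordinate $k$ over this round's screening batches so far. If the average is below $2^{-j-1}$, reset $z=\mathbf 0$ and stop screening. In all cases, set $\hat y_j=z$.
3. *Probe.* Draw a batch, and let $g_j$ be the smallest absolute value of its $K$ coordinate means. Set
$$W_{j+1}=W_j+2^j+8^jg_j^2. \tag{1}$$

Let $w_j=W_j$ if round $j$ is executed, and $w_j=0$ otherwise. The estimator and its total correction weight are

$$\tilde{\mathcal L}_J(f)=\mathcal L(f(x),\mathbf 0)+\sum_{j=0}^Jw_j\big[\mathcal L(f(x),\hat y_j)-\mathcal L(f(x),\hat y_{j-1})\big], \tag{2}$$

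$$A=2\sum_{j=0}^Jw_j\mathbf 1\{\hat y_j\ne\hat y_{j-1}\}.$$

The annotation procedure depends on neither $f$ nor $\mathcal L$, so the same data serve every model and loss.

**Theorem 1.** *Fix an item. Let $a=\rho$ if $y=\mathbf 0$ and $a=1$ otherwise, and let $h=\min\{2^J,1/\gamma\}$. Algorithm 1 almost surely uses a finite number $N$ of votes, and the following hold.*

*(Unbiasedness) If $J=\infty$ and $\gamma>0$, then $\mathbb E\,\tilde{\mathcal L}_\infty(f)=\mathcal L(f(x),y)$ for every $f$ and every loss. For finite $J$, the absolute bias is at most $a\,e^{1-4^J\gamma^2}$.*

*(Cost and Second Moment)*

$$\mathbb EN\le C\kappa\,\frac a\rho\,h,\qquad \mathbb EA^2\le C\,a\,h .$$

The proof is in Appendix A.

**Remark.** Take $K=\rho=1$ and symmetric noise. If $\gamma$ is known, loss correction divides one vote by $\gamma$, so cost times second moment is of order $\gamma^{-2}$. Theorem 1 attains this order for every $\gamma$ without knowing it. In contrast, *deciding* the label reliably at all unknown margins costs an extra factor $\log\log(1/\gamma)$ along a sequence of margins (Farrell, 1964).

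The model of Xia et al. (2024) allows one error rate to reach or exceed $1/2$. A different definition of a vote covers this case.

**Proposition 1.** *Suppose that a newly drawn annotator has instance-independent transition matrices $\bar T^k$ with $\bar T^k_{01}+\bar T^k_{10}<1$, and that $\pi_k=P(y_k=1)\in(0,1)$ for all $k$. Define a vote as $\tilde y-\tilde y'$, where $\tilde y'$ annotates a new independent item each time. Then $\tilde{\mathcal L}_\infty$ is exactly unbiased, without knowledge of $\bar T^k$ or $\pi_k$.*

Indeed, these votes have mean $\theta_k=(1-\bar T^k_{01}-\bar T^k_{10})(y_k-\pi_k)$. Hence $\gamma>0$, and Theorem 1 applies.

### 4.2. Training under an Annotation Budget

Given $B$, $d$ and $\rho$, set

$$\lambda=\sqrt{\frac{d\kappa}{\rho B}} .$$

The first term of (2) needs no annotation. Let $\hat R_0(f)$ be its average over $n_0=\lceil B/\rho+d/\rho^2\rceil$ unannotated items. If $\lambda>1/9$, put $\hat R=\hat R_0$.

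Otherwise, let $J$ be the largest integer with $2^J\le1/(9\lambda)$. Run Algorithm 1 on successive new items until the budget is exhausted, and discard any unfinished item. With $\tau$ the number of finished items, put

$$\hat R(f)=\hat R_0(f)+\frac1\tau\sum_{i=1}^\tau D_i(f),$$

where $D_i(f)$ is the sum over $j$ in (2) for item $i$. STAIR returns a minimizer $\hat f$ of $\hat R$ over $\mathcal F$. An approximate minimizer adds its optimization error to the bounds below. The procedure does not use $\nu$.

### 4.3. Generalization Error Bound

**Theorem 2.** *For all $K,d,B,\rho,\nu$ and every distribution in $\mathcal P(\nu,\rho)$, STAIR uses at most $B$ votes and satisfies*

$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\ \le\ 2\,\mathbb E\sup_{f\in\mathcal F}|\hat R(f)-R(f)|\ \le\ C\rho\,\Phi_\nu\!\left(\sqrt{\frac{d\log(eK)}{\rho B}}\right).$$

The proof is in Appendix B.

**Remark.** For $\rho=1$, a budget of order $d\kappa\,(\mathbb E\gamma^{-1})^2/\varepsilon^2$ suffices for excess risk $\varepsilon$. Standard loss correction with known symmetric matrices has second moment of order $\mathbb E\gamma^{-2}$, which can be infinite when $\mathbb E\gamma^{-1}$ is finite. For $K=d=1$, a point mass $\nu$ gives the order obtained by Lee & Valiant, although their algorithm does not need $\rho$ as input. A bounded density gives the order obtained by Giles & Haji-Ali, here for bounded votes.

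For decomposable losses, each label can have its own margin and rarity.

**Corollary 1.** *Let $\mathcal L(f(x),y)=\frac1K\sum_k\ell(f_k(x),y_k)$ with $\ell\in[0,1]$. Suppose that the $k$-th one-label problem lies in $\mathcal P(\nu_k,\rho_k)$ and has pseudo-dimension at most $d$. With $B$ single-label votes per label, the expected excess risk can be made at most*

$$\frac CK\sum_{k=1}^K\rho_k\,\Phi_{\nu_k}\!\Big(\sqrt{d/(\rho_kB)}\Big).$$

To prove this, construct $\hat R$ for each label separately, minimize the average, and average the uniform bounds of Theorem 2. The predictors $f_k$ may share parameters.

## 5. Optimality

### 5.1. Setup

We compare STAIR with *informed* learners. Such a learner knows $\nu$ and $\rho$. Before requesting any vote, it is also told the transition matrices of every item. It may select items by their features and difficulty, revisit them in any order, and output a predictor outside $\mathcal F$.

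Viewing label vectors as sets, Example-F1 is $2|z\cap y|/(|z|+|y|)$ and the Jaccard index is $|z\cap y|/|z\cup y|$. Both equal $1$ when both sets are empty. Subset accuracy is $\mathbf 1\{z=y\}$. The corresponding losses are one minus these scores.

### 5.2. Main Results

**Theorem 3.** *Let $K,d,B\ge1$ and $\rho\in(0,1]$, and let $\nu$ be any probability measure on $[0,0.9]$. There are a loss and a class of pseudo-dimension at most $d$ such that every informed learner has, on some distribution in $\mathcal P(\nu,\rho)$,*

$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\ \ge\ c\rho\,\Phi_\nu\!\left(\sqrt{\frac{d\log(eK)}{\rho B}}\right).$$

*The hard distributions have symmetric noise that is independent across labels. For $\rho=1$, the loss can be the Hamming loss when $K=1$, and any of the Example-F1, Jaccard and subset losses when $K\ge4$.*

The proof is in Appendix C. Theorems 2 and 3 match in every parameter. Thus **knowing all transition matrices improves the minimax excess risk by at most a universal constant factor**.

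Some restriction away from $\gamma=1$ is needed, because noiseless votes incur no factor $\log(eK)$. Appendix C also shows that Corollary 1 is tight for the Hamming loss when $\rho_k=1$ and $\nu_k=\nu$ for all $k$.

### 5.3. Additional Results

STAIR uses unboundedly many annotators, allows negative weights, stops adaptively, and does not infer the label of every item. The next theorem shows what is lost by giving up each feature. For $\beta>0$, define $\nu_\beta$ by $\nu_\beta([0,t])=(t/0.9)^\beta$ on $[0,0.9]$.

**Theorem 4.** *In (a), (b) and (d), let $K=1$ with votes in $\{-1,1\}$, and consider rules that stop almost surely.*

*(a) No rule with a bounded number of votes estimates $y$ without bias for all $0<|\theta|<1$.*

*(b) No non-negative estimator of $y$ is unbiased at both a negative and a positive $\theta\in(-1,1)$, even if these two values are known.*

*(c) In Theorem 3, take $\nu=\nu_\beta$ and $\lambda\le1$. A learner that chooses all annotation counts before seeing votes or matrices has worst-case expected excess risk at least $c_\beta\,\rho\,\lambda^{2\beta/(2+\beta)}$.*

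*(d) Let $y$ be a fair bit independent of $\gamma\sim\nu_\beta$. Inferring $y$ with error probability at most $\varepsilon\le1/8$ requires at least $c_\beta\,\varepsilon^{1-2/\beta}$ votes on average, even if $\gamma$ is known.*

The proof is in Appendix D. Part (b) applies to the weight placed on $\ell(f(x),1)$. Clipping that weight at zero, as in Eq. (6) of Xia et al. (2024), therefore introduces bias.

Part (d) separates CMLI from CMLL. For $1<\beta<2$, the cost per item of inference diverges polynomially as $\varepsilon\to0$. An exactly unbiased loss, by Theorem 1, has finite expected cost and finite variance.

Table 1 follows from Theorems 2–4 by evaluating $\Phi_{\nu_\beta}$.

*Table 1. Budget for small excess risk $\varepsilon$, in units of $d\log(eK)$, for $\rho=1$ and $\nu=\nu_\beta$. Constants depend on $\beta$.*

| Margin exponent | STAIR | Best informed learner | Counts fixed in advance |
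|---|---|---|---|
| $\beta<1$ | $\varepsilon^{-2/\beta}$ | $\varepsilon^{-2/\beta}$ | at least $\varepsilon^{-1-2/\beta}$ |
| $\beta=1$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | at least $\varepsilon^{-3}$ |
| $1<\beta<2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | at least $\varepsilon^{-1-2/\beta}$ |
| $\beta\ge2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | at least $\varepsilon^{-2}$ |

## 6. Conclusion

Sequential annotation can replace transition matrices in CMLL. It gives an exactly unbiased estimator for every bounded loss, and a learner that matches the informed minimax rate for every distribution of margins in $[0,0.9]$.

The results require a large pool of annotators whose answers are independent given the item, so they do not apply to a closed dataset with a few annotations each. The comparison with informed learners is minimax over $\mathcal P(\nu,\rho)$, and knowledge of the matrices may help more for particular crowds or classes. The guarantees are statistical: we have not optimized constants, and minimizing $\hat R$ may be computationally hard.

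## References

Awasthi, P., Blum, A., Haghtalab, N., and Mansour, Y. Efficient PAC learning from the crowd. In *COLT*, 2017.

Broadie, M., Du, Y., and Moallemi, C. C. Efficient risk estimation via nested sequential simulation. *Management Science*, 57(6), 2011.

Cheng, C., Asi, H., and Duchi, J. How many labelers do you have? A closer look at gold-standard labels. arXiv:2206.12041, 2022.

Dawid, A. P. and Skene, A. M. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28(1), 1979.

Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35(1), 1964.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 23(5), 1994.

Giles, M. B. and Haji-Ali, A.-L. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*, 7(2), 2019.

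Hanada, K. and Futami, F. Noisy-label calibration with multiple unreliable labels. arXiv:2610.19543, 2026.

Ibrahim, S., Fu, X., Kargas, N., and Huang, K. Crowdsourcing via pairwise co-occurrences: Identifiability and algorithms. In *NeurIPS*, 2019.

Khetan, A., Lipton, Z. C., and Anandkumar, A. Learning from noisy singly-labeled data. In *ICLR*, 2018.

Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021.

Li, S., Xia, X., Zhang, H., Zhan, Y., Ge, S., and Liu, T. Estimating noise transition matrix with label correlations for noisy multi-label learning. In *NeurIPS*, 2022.

Lin, W., He, R., Liang, P., and Chen, J. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

McLeish, D. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 17(4), 2011.

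Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *NeurIPS*, 2013.

Patrini, G., Rozza, A., Menon, A. K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. In *CVPR*, 2017.

Rhee, C.-H. and Glynn, P. W. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Xia, M., Huang, Z., Wu, R., Lyu, G., Zhao, J., Chen, G., and Wang, H. Unbiased multi-label learning from crowdsourced annotations. In *ICML*, 2024.

Xie, M. and Huang, S. CCMN: A general framework for learning with class-conditional multi-label noise. *IEEE TPAMI*, 45(1), 2023.

## A. Proof of Theorem 1

All probabilities in this section are conditional on the item. Generate the batches of all rounds in advance, so that $\hat y_j$, $g_j$ and $W_j$ are defined whether or not round $j$ is executed. Write $u_j=2^j\gamma$.

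We use Hoeffding's inequality in the following form. The mean of $n$ independent variables in $[-1,1]$ deviates from its expectation by $t$ or more, in a given direction, with probability at most $e^{-nt^2/2}$.

**Lemma 1.** *For every $j\ge0$:*

1. *$\mathbb Eg_j^2\le\gamma^2+4^{-j}/8$. If $u_j\ge1$, then $P(g_j<\gamma/2)\le e^{-u_j^2}$.*
2. *$P(\hat y_j\ne y)\le a\,e^{1-u_j^2}$.*
3. *Round $j$ uses at most $3/\rho$ batches, and at most $4a/\rho$ in expectation.*

*Proof.* Bound $g_j$ by the absolute batch mean in a coordinate with $|\theta_k|=\gamma$. That mean has variance at most $1/(m4^j)$, which gives the first inequality.

Call a batch bad if, for some $k$, its mean in coordinate $k$ multiplied by $2y_k-1$ is below $\gamma/2$. For $u_j\ge1$,

$$P(\text{bad})\le Ke^{-mu_j^2/8}\le Ke^{-\kappa u_j^2}\le e^{-u_j^2}.$$

This completes part 1. It also shows that Step 1 returns $z\ne y$ with probability at most $e^{-u_j^2}$ if $u_j\ge1$, and hence at most $e^{1-u_j^2}$ for all $u_j$.

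Suppose that $y=\mathbf 0$. Every $\theta_k$ is non-positive. Given $z$, the probability of surviving $r$ screening batches is therefore at most $e^{-rm/8}\le e^{-r}$. Thus

$$P(\hat y_j\ne\mathbf 0)\le e^{-s}e^{1-u_j^2}\le\rho\,e^{1-u_j^2}.$$

The expected number of batches is at most $2+\sum_{r\ge0}e^{-r}<4$.

Suppose that $y\ne\mathbf 0$. Part 2 is trivial if $u_j<1$. If $u_j\ge1$ and Step 1 is correct, the screened coordinate satisfies $\theta_k-2^{-j-1}\ge\gamma/2$. The $r$-th check then fails with probability at most $e^{-ru_j^2}$. Therefore

$$P(\hat y_j\ne y)\le e^{-u_j^2}\Big(1+\frac1{1-e^{-1}}\Big)\le e^{1-u_j^2}.$$

In both cases, the number of batches is at most $2+s\le3+\log(1/\rho)\le3/\rho$. ∎

**Termination and unbiasedness.** By (1),

$$W_j=2^j+\sum_{i<j}8^ig_i^2\ge2^j .$$

Since $U>0$, the algorithm stops. For $j\le J$ we have $w_j=W_j\mathbf 1\{UW_j\le1\}$, so

$$\mathbb E[w_j\mid\text{votes}]=1,\qquad\mathbb E[w_j^2\mid\text{votes}]=W_j. \tag{3}$$

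For finite $J$, the expectation of (2) telescopes to $\mathbb E\,\mathcal L(f(x),\hat y_J)$, and Lemma 1 gives the bias bound. Lemma 1 also gives

$$P(\hat y_j\ne\hat y_{j-1})\le2a\,e^{1-u_j^2/4}. \tag{4}$$

This includes $j=0$. If $y=\mathbf 0$, then $\hat y_{-1}$ is correct. Otherwise, the right side exceeds $1$ because $u_0\le1$.

If $\gamma>0$, the bounds in (4) are summable. By (3), the series in (2) then converges absolutely in $L^1$, so

$$\mathbb E\tilde{\mathcal L}_\infty(f)=\lim_{J\to\infty}\mathbb E\,\mathcal L(f(x),\hat y_J)=\mathcal L(f(x),y).$$

**Second moment.** Put $b_j=2^j\min\{1,u_j^{-2}\}$. This sequence doubles while $2^j\le1/\gamma$ and halves once $2^j>1/\gamma$. Its terms with $j\le J$ are at most $h$. Hence

$$\sum_{j\le J}b_j\le4h,\qquad\sum_{j\le J}\sqrt{b_j}\le7\sqrt h. \tag{5}$$

By Lemma 1,

$$\mathbb EW_j\le2^j+\sum_{i<j}\big(8^i\gamma^2+2^i/8\big)\le2^{j+1}(1+u_j^2).$$

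The variable $W_j$ depends only on probe batches, so it is independent of $(\hat y_{j-1},\hat y_j)$. Combining (3) and (4),

$$\mathbb E\big[w_j^2\mathbf 1\{\hat y_j\ne\hat y_{j-1}\}\big]\le4e\,a\,2^j(1+u_j^2)e^{-u_j^2/4}\le Cab_j .$$

Minkowski's inequality and (5) give $\mathbb EA^2\le Cah$.

**Cost.** For $j<J$, round $j+1$ is executed with probability $p_{j+1}=\mathbb E[1/W_{j+1}]\le2^{-j-1}$. If $u_j\ge1$, splitting on the event $g_j\ge\gamma/2$ gives

$$p_{j+1}\le\frac4{8^j\gamma^2}+2^{-j-1}e^{-u_j^2}\le5\cdot2^{-j}u_j^{-2}.$$

In either case, $4^{j+1}p_{j+1}\le20b_j$. Whether a round is executed is independent of its own batches. By Lemma 1 and (5),

$$\mathbb EN\le\frac{4am}\rho\Big(1+20\sum_{j<J}b_j\Big)\le C\kappa\,\frac a\rho\,h.\qquad∎$$

## B. Proof of Theorem 2

The first inequality is the usual bound for empirical risk minimization. For the second, we use one standard fact. For fixed points $(x_i,y_i)$, real numbers $\alpha_i$ and independent uniform signs $\xi_i$,

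$$\mathbb E\sup_{f\in\mathcal F}\Big(\sum_i\xi_i\alpha_i\mathcal L(f(x_i),y_i)\Big)^2\le Cd\sum_i\alpha_i^2. \tag{6}$$

This is sub-Gaussian chaining with the covering bound $(C/\epsilon)^{Cd}$ in $L^2(Q)$, where $Q$ has weights proportional to $\alpha_i^2$ (van der Vaart & Wellner, 1996, Section 2.2 and Theorem 2.6.7).

Write $\Phi=\Phi_\nu(\lambda)$ and $R_0(f)=\mathbb E\,\mathcal L(f(x),\mathbf 0)$.

**The unannotated term.** Symmetrization and (6) give

$$\mathbb E\sup_f|\hat R_0-R_0|\le C\sqrt{d/n_0}\le C\rho\min\{1,\lambda\}\le C\rho\Phi. \tag{7}$$

If $\lambda>1/9$, then $|R-R_0|\le P(y\ne\mathbf 0)\le\rho\le9\rho\Phi$, and the proof is complete. From now on, assume $\lambda\le1/9$, so that $1/(18\lambda)<2^J\le1/(9\lambda)$.

**One random item.** Let $\psi\ge0$ be continuous and non-increasing. Integrating the inequalities that define $\mathcal P(\nu,\rho)$ over the level sets of $\psi$ gives

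$$\mathbb E[a\,\psi(\gamma)]\le2\rho\int\psi\,d\nu .$$

Take $\psi(\gamma)=\min\{1,\lambda/\gamma\}$. Then $h\le\psi(\gamma)/\lambda$ and $e^{-4^J\gamma^2}\le18\,\psi(\gamma)$. Theorem 1 yields

$$\sup_f|R_0(f)+\mathbb ED_1(f)-R(f)|\le C\rho\Phi, \tag{8}$$

$$\mathbb EN\le\mu:=C\kappa\Phi/\lambda,\qquad\mathbb EA^2\le v:=C\rho\Phi/\lambda .$$

Moreover, Lemma 1 and $m\le9\kappa$ give the deterministic bound

$$N\le\frac{3m}\rho\cdot\frac43\,4^J\le\frac{36\kappa}{81\rho\lambda^2}\le\frac B2 .$$

In particular, $\tau\ge2$.

**A fixed number of items.** Extend the runs to an infinite i.i.d. sequence, and set

$$Z_n=\sup_f\Big|\sum_{i\le n}\big(D_i(f)-\mathbb ED_i(f)\big)\Big| .$$

After the levels with $\hat y_j=\hat y_{j-1}$ are deleted, $D_i(f)$ is a linear combination of values $\mathcal L(f(x_i),\cdot)$. Its coefficients do not depend on $f$, and their absolute values sum to $A_i$. Sampling one term in proportion to its absolute coefficient gives

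$$D_i(f)=A_i\,\mathbb E'\big[\zeta_i\,\mathcal L(f(x_i),y_i')\big]$$

for an auxiliary sign $\zeta_i$ and label vector $y_i'$. Apply symmetrization, then Jensen's inequality for $\mathbb E'$, and then (6) with $\alpha_i=A_i\zeta_i$. The result is $\mathbb EZ_n^2\le Cdvn$. Since $Z_n$ is a non-negative submartingale, Doob's inequality gives

$$\mathbb E\max_{l\le n}Z_l^2\le Cdvn. \tag{9}$$

**The random number of items.** If $\tau<n$, then $S=\sum_{i\le n}N_i>B$. Because $N_i\le B/2$, this implies

$$\sum_{i\ne l}N_iN_l=\sum_iN_i(S-N_i)>B^2/2 .$$

By independence and Markov's inequality, $P(\tau<n)\le2n^2\mu^2/B^2$. Split according to $2^r\le\tau<2^{r+1}$, and apply Cauchy–Schwarz with (9):

$$\mathbb E\frac{Z_\tau}\tau\le C\sqrt{dv}\sum_{r\ge0}2^{-r/2}\min\{1,2^r\mu/B\}\le C\sqrt{\frac{dv\mu}B}\le C\,\frac\Phi\lambda\sqrt{\frac{d\kappa\rho}B}=C\rho\Phi .$$

Adding (7) and (8) completes the proof. ∎

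## C. Proof of Theorem 3

**The hard distributions.** Let $x$ be uniform on $\{1,\dots,d\}$, and let $\gamma\sim\nu$ be independent of $x$. Votes lie in $\{-1,1\}^K$. Given the item, their coordinates are independent, and each is correct with probability $(1+\gamma)/2$. Revealing the transition matrices thus amounts to revealing $\gamma$.

Let $\mathcal F$ consist of all maps into $\{\mathbf 0,e_K\}$. It has $2^d$ elements, so its loss class has pseudo-dimension at most $d$.

Fix a measurable function $\delta$ with values in $[0,1/2]$, and put $\bar\delta=\int\delta\,d\nu$. For $\sigma\in\{-1,1\}^d$, generate $y$ given $x=i$ and $\gamma$ as follows.

- With probability $q(1+\sigma_i\delta(\gamma))$, choose $y$ uniformly from $e_1,\dots,e_{K'}$.
- With probability $q_*$, set $y=e_K$.
- Otherwise, set $y=\mathbf 0$.

We use two designs. Both give distributions in $\mathcal P(\nu,\rho)$ and satisfy $\rho/3\le q\le\rho$. In both, the first case has probability at least $q/2$, and the last has probability at least $\max\{q/2,1/6\}$.

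*Design I (any $K$ and $\rho$).* Take $q=\rho/2$, $q_*=0$, $K'=K$ and

$$\mathcal L(z,y)=q\,\mathbf 1\{z\ne\mathbf 0,\,y=\mathbf 0\}+(1-q)\,\mathbf 1\{z=\mathbf 0,\,y\ne\mathbf 0\}.$$

At $x=i$, the risk of the empty prediction minus that of any nonempty prediction is $\sigma_iq\bar\delta$. For $K=\rho=1$, this loss is half the Hamming loss.

*Design II ($K\ge4$, $\rho=1$).* Take $q=q_*=1/3$ and $K'=K-1$. Under each of the three scores, predicting $\mathbf 0$ at $x=i$ earns $(1-\sigma_i\bar\delta)/3$, and predicting $e_K$ earns $1/3$. Each label other than $K$ has probability at most $1/6$. A prediction with $n\ge1$ labels therefore has expected F1 at most

$$\frac2{n+1}\Big(\frac13+\frac{n-1}6\Big)=\frac13 .$$

The Jaccard index and subset accuracy never exceed F1.

In both designs, then, $e_K$ is optimal at $x=i$ if $\sigma_i=1$, and $\mathbf 0$ is optimal otherwise. Let $\hat\sigma_i=1$ if $\hat f(i)\ne\mathbf 0$, and $\hat\sigma_i=-1$ otherwise. We obtain

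$$R(\hat f)-\inf_{\mathcal F}R\ \ge\ \frac{q\bar\delta}d\sum_{i=1}^d\mathbf 1\{\hat\sigma_i\ne\sigma_i\}. \tag{10}$$

**Information from one item.** Fix $\gamma\le0.9$. Let $Q_0$ be the law of an item's vote sequence $V_1,V_2,\dots$ when $y=\mathbf 0$. Let $Q_1$ be its law when $y$ is uniform on $e_1,\dots,e_{K'}$. Write $\mathbb E_0$ for expectation under $Q_0$.

**Lemma 2.** *For every bounded stopping time $N$,*

$$\Delta:=\sum_{\mathbf v}\frac{(Q_1(\mathbf v)-Q_0(\mathbf v))^2}{Q_1(\mathbf v)+Q_0(\mathbf v)}\le\frac{C\gamma^2}{\kappa}\,\mathbb E_0N,$$

*where $\mathbf v$ ranges over the possible stopped sequences $(V_1,\dots,V_N)$.*

*Proof.* The case $\gamma=0$ is trivial. Otherwise, put $\chi=4\gamma^2/(1-\gamma^2)\le22\gamma^2$ and $\kappa'=\log(eK')\ge\kappa/2$. The likelihood ratio after $t$ votes is

$$\Lambda_t=\frac1{K'}\sum_{k\le K'}\Lambda_{k,t},\qquad\Lambda_{k,t}=\prod_{n\le t}\frac{1+\gamma V_{n,k}}{1-\gamma V_{n,k}} .$$

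Under $Q_0$, the factors are independent with mean $1$ and variance $\chi$. For $k\ne l$, the product $(\Lambda_{k,t}-1)(\Lambda_{l,t}-1)$ is therefore a mean-zero martingale. By optional stopping,

$$\varphi(t):=\mathbb E_0(\Lambda_{N\wedge t}-1)^2=\frac1{K'^2}\sum_k\mathbb E_0(\Lambda_{k,N\wedge t}-1)^2 .$$

Using $z^2\le2(z-1)^2+2$, we obtain

$$\varphi(t+1)-\varphi(t)=\frac\chi{K'^2}\sum_k\mathbb E_0[\Lambda_{k,t}^2;\,N>t]\le2\chi\varphi(t)+\frac{2\chi}{K'}Q_0(N>t).$$

Let $t_0=\lfloor\kappa'/(4\chi)\rfloor$. Iterating from $\varphi(0)=0$ gives

$$\varphi(t_0)\le\frac{2\chi}{K'}e^{2\chi t_0}\,\mathbb E_0N\le2e\chi\,e^{-\kappa'/2}\,\mathbb E_0N\le\frac{2e\chi}{\kappa'}\,\mathbb E_0N .$$

Sequences of length at most $t_0$ contribute at most $\mathbb E_0[(\Lambda_N-1)^2;\,N\le t_0]$ to $\Delta$. Longer sequences contribute at most

$$Q_0(N>t_0)+Q_1(N>t_0)=\mathbb E_0[1+\Lambda_{t_0};\,N>t_0]\le\mathbb E_0[3+(\Lambda_{t_0}-1)^2;\,N>t_0].$$

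Hence $\Delta\le\varphi(t_0)+3\,\mathbb E_0N/(t_0+1)\le18\chi\,\mathbb E_0N/\kappa'$. ∎

**Information from the whole transcript.** Let $\mathbb P_\sigma$ be the law of everything that the learner observes. Let $N_n$ be the number of votes it requests on item $n$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ reversed.

**Lemma 3.** *For every informed learner,*

$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})\le\frac{Cq}\kappa\,\mathbb E_\sigma\sum_{n:\,x_n=i}\delta(\gamma_n)^2\gamma_n^2N_n .$$

*Proof.* Condition on all features, all margins and the learner's randomness. Their law does not depend on $\sigma$. The learner is now a finite decision tree, and the vote sequences of different items are independent.

The probability of a leaf is the product, over items, of the probabilities of the observed prefixes. The log-likelihood ratio is thus a sum with one term for each item having $x_n=i$.

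Consider such an item, and condition also on the complete vote sequences of all other items. Then $N_n$ is a bounded stopping time for its own sequence. The conditional expectation of its term is $\mathrm{KL}(p\|p')$, where $p$ and $p'$ are the laws of that stopped sequence under $\sigma$ and $\sigma^i$. By construction,

$$p-p'=\pm2q\,\delta(\gamma_n)(Q_1-Q_0),\qquad p'\ge\frac q2(Q_0+Q_1),\qquad p\ge\frac16Q_0 .$$

Lemma 2 now gives

$$\mathrm{KL}(p\|p')\le\sum_{\mathbf v}\frac{(p(\mathbf v)-p'(\mathbf v))^2}{p'(\mathbf v)}\le8q\,\delta(\gamma_n)^2\Delta\le\frac{Cq}\kappa\,\delta(\gamma_n)^2\gamma_n^2\,\mathbb E_pN_n .$$

Sum over $n$ and remove the conditioning. ∎

**Completing the proof.** We use Assouad's argument. Suppose that, for every $\sigma$,

$$\mathbb E_\sigma\sum_n\delta(\gamma_n)^2\gamma_n^2N_n\le c_0^2\lambda^2B. \tag{11}$$

By Lemma 3, the average of $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^i})$ over $\sigma$ and $i$ is at most $Cqc_0^2\lambda^2B/(d\kappa)\le Cc_0^2$. Fix a universal $c_0\le1/2$ for which this is at most $1/2$.

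By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. The average probability that $\hat\sigma_i\ne\sigma_i$ is then at least $1/4$. By (10), some $\sigma$ satisfies

$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\ \ge\ q\bar\delta/4\ \ge\ \rho\bar\delta/12. \tag{12}$$

Choose $\delta(\gamma)=\frac12\min\{1,c_0\lambda/\gamma\}$. Then $\delta(\gamma)\gamma\le c_0\lambda$ and $\sum_nN_n\le B$, so (11) holds for every learner. Finally, $\bar\delta=\frac12\Phi_\nu(c_0\lambda)\ge\frac{c_0}2\Phi_\nu(\lambda)$. ∎

**Extension to the Hamming loss.** Use the one-label Design I with $\rho=1$ for each of the $K$ labels. Give each label its own signs, and make the margins and labels independent across $k$ given $x$. Treat each pair of an item and a label as a one-label item.

There are now $dK$ signs and $KB$ votes. Lemma 3 conditions on the features, so it applies unchanged. The same argument gives the lower bound $c\,\Phi_\nu(\sqrt{d/B})$, matching Corollary 1.

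## D. Proof of Theorem 4

**(a)** With a bounded number of votes, the expectation of an integrable estimator is a polynomial in $\theta$. No polynomial equals $0$ on $(-1,0)$ and $1$ on $(0,1)$.

**(b)** At the negative value of $\theta$, a non-negative estimator with mean zero vanishes almost surely. Every finite vote sequence has positive probability under both values, so the two laws of the stopped transcript, including the rule's randomness, have the same null sets. The estimator therefore also vanishes almost surely at the positive value, where its mean should be $1$.

**(c)** In Appendix C, take $\delta(\gamma)=\frac12\mathbf 1\{\gamma\le t\}$. The counts $N_n$ are now independent of the margins. The left side of (11) is therefore at most $t^2\nu_\beta([0,t])B$.

Choose $t\le0.9$ with $t^2\nu_\beta([0,t])=c_0^2\lambda^2$, which is possible because $c_0\lambda\le1/2$. Then (12) gives expected excess risk at least

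$$\rho\,\nu_\beta([0,t])/24=c_\beta\,\rho\,\lambda^{2\beta/(2+\beta)} .$$

**(d)** Condition on $\gamma$ and the rule's randomness. Let $T$ be the total variation distance between the stopped vote laws under $y=0$ and $y=1$. The conditional error probability is at least $(1-T)/2$.

For bounded $N$, Cauchy–Schwarz gives $T^2\le\Delta/2$. Since $y$ is fair, $\mathbb E_0N\le2\,\mathbb EN$, so Lemma 2 gives $T^2\le C\gamma^2\,\mathbb EN$. This extends to almost surely finite $N$ by truncating $N$ and passing to the limit.

Choose $t$ with $\nu_\beta([0,t])=8\varepsilon$. Given $\gamma\le t$, the error probability is at most $1/8$, so the mean of $T$ is at least $3/4$. Jensen's inequality yields $\mathbb E[N\mid\gamma\le t]\ge c/t^2$. Hence

$$\mathbb EN\ge8c\,\varepsilon/t^2=c_\beta\,\varepsilon^{1-2/\beta}.\qquad∎$$
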